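# Dimension-Free Large Deviations Results for Latin Hypercube Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drew and Homem-de-Mello proved a large deviation principle for Latin Hypercube estimators of separable integrands. We remove separability and obtain estimates that are uniform in the dimension. For every measurable integrand bounded by $B$, we determine the exponential moment of the sample sum up to a factor that depends only on $B$, and neither on the sample size nor on the dimension. The answer is expressed through an entropy maximization problem with marginal constraints. For sequences of integrands whose exponential moments of each order are uniformly bounded, we deduce a necessary and sufficient condition for a large deviation principle, with no restriction on the growth of the dimension. In particular, the principle holds for every fixed integrand, of finitely or countably many variables, whose moment generating function is everywhere finite. In finite dimension, the deviation probabilities of an integrable function decay superexponentially if and only if it is separable and its moment generating function is everywhere finite.

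## 1 Introduction

Consider the problem of estimating $\mu=\int h\,d\lambda$, where $\lambda$ is the uniform distribution on $[0,1]^d$, by a sample average

$$\frac1nS_n(h)=\frac1n\sum_{i=1}^n h(Z_i).$$

The probability of a large error is governed by

$$\phi_n(h):=\frac1n\log\mathbb E\,e^{S_n(h)}$$

and by the same quantity for the multiples $\theta h$. For independent points $Z_i$ it equals $\log\int e^h$, whatever $n$ and $d$ are. This identity underlies the Chernoff bound and Cramér's theorem. Our aim is to find its counterpart for *Latin Hypercube sampling* (LHS), the method of McKay, Beckman, and Conover (1979) that stratifies all coordinates simultaneously.

The variance of LHS is well understood. Stein (1987) showed that the additive part of $h$ does not contribute to it asymptotically, and Owen (1992) proved a central limit theorem. Owen (1997) bounded the variance by $n/(n-1)$ times that of Monte Carlo in every dimension.

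Large deviations were studied by Drew and Homem-de-Mello (2012). Their main theorem gives a large deviation principle (LDP), with superexponential decay, when $h$ is a sum of functions of one variable. Each summand must have an everywhere finite moment generating function, finitely many singularities and a null set of discontinuities. They leave open whether an LDP holds for non-separable functions, even monotone ones.

For *fixed* $d$, more can be extracted from work on random permutations. An LDP for one permutation is given by Trashorras (2008), Mukherjee (2016), and Kenyon, Král', Radin, and Winkler (2020), and a version for several permutations appears in Arizmendi and Johnston (2023). By contraction these results cover continuous $h$, with a rate function obtained by minimizing entropy over copulas.

The closest quantitative result we know is due to Barvinok and Samorodnitsky (2011, Theorem 1.6). Let $H$ denote entropy relative to $\lambda$, and put

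$$\Lambda_n(h):=\sup\Big\{\int h\,d\nu-H(\nu)\Big\},\tag{1}$$

where $\nu$ ranges over the probability measures of finite entropy that give mass $1/n$ to each stratum of each coordinate. In this notation, their theorem on hypergraph matchings says that $|\phi_n(h)-\Lambda_n(h)|\le\gamma(d,B)(\log n)/n$ for $|h|\le B$ and $n\ge2$. Their explicit value of $\gamma$ grows exponentially with $d$. For $d=2$, determinantal formulas for the correction term are available under further hypotheses; see McCullagh (2014) and Duan, Lyu, and Powell (2026).

These results do not cover a common situation in simulation and stochastic programming, in which the number of random inputs is comparable to the sample size or exceeds it. Our main result, Theorem 1, states that

$$|\phi_n(h)-\Lambda_n(h)|\le\frac{C(B)}n\qquad\text{for all }n,\text{ all }d\le\infty\text{ and all measurable }h\text{ with }|h|\le B.\tag{2}$$

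This removes both the dependence on the dimension and the logarithm, and the order $1/n$ is optimal. We draw three consequences.

* Suppose that $h_n$ depends on $d_n$ variables and that $\sup_n\int e^{\theta|h_n|}<\infty$ for every $\theta$. Then $S_n(h_n)/n$ satisfies an LDP if and only if $\Lambda_n(\theta h_n)$ converges for every $\theta$ (Theorem 2). The sequence $d_n$ is arbitrary.
* A fixed $h$ with everywhere finite moment generating function always satisfies an LDP (Theorem 3). The rate function has the form known from the permutation literature, but neither continuity nor finite dimension is needed.
* For integrable $h$ in finite dimension, separability and the moment condition are together necessary and sufficient for superexponential decay (Corollary 2).

For the upper bound in (2) we apply an inequality for permanents one coordinate at a time. The inequality is of the type proved by Carlen, Lieb, and Loss (2006) with exponent $2$, and by Bristiel and Caputo (2021) with the optimal exponent $1+O(1/\log n)$. We need the exponent $1+O(1/n)$, and we show that it is valid for functions with bounded ratios.

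The lower bound is the main difficulty, since van der Waerden's bound has no direct extension to arrays with three or more indices (Barvinok and Samorodnitsky 2011, Section 1.4). We use the matrix bound to build a submartingale indexed by the coordinates. We then control it over a bounded number of blocks of coordinates.

Section 2 collects background material. Section 3 treats a single permutation, and Section 4 proves the main results. Section 5 contains examples and Section 6 some closing comments.

## 2 Background

### 2.1 Large Deviations

Real random variables $Y_n$ satisfy an LDP with lower semi-continuous rate function $I$ if

$$\limsup_n\frac1n\log\mathbb P(Y_n\in F)\le-\inf_FI,\qquad \liminf_n\frac1n\log\mathbb P(Y_n\in G)\ge-\inf_GI$$

for all closed $F$ and open $G$. The rate function is *good* if its level sets are compact. Put $\ell_n(\theta)=\frac1n\log\mathbb Ee^{n\theta Y_n}$. We use two facts from Dembo and Zeitouni (1998).

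* **Gärtner–Ellis** (Theorem 2.3.6). If $\ell_n\to\ell$ pointwise, with $\ell$ finite and differentiable on $\mathbb R$, then the LDP holds with good rate function $\ell^*(x)=\sup_\theta[\theta x-\ell(\theta)]$.
* **Varadhan** (Lemma 1.2.18 and Theorem 4.3.1). If an LDP holds and $\sup_n\ell_n(\theta)<\infty$ for every $\theta$, then $\ell_n(\theta)$ converges for every $\theta$.

### 2.2 Latin Hypercube Sampling

Let $d\in\mathbb N\cup\{\infty\}$ and $[n]=\{1,\dots,n\}$. A Latin Hypercube sample is given by

$$Z_i^j=\frac{\pi^j(i)-U_i^j}{n},\qquad i\in[n],$$

where the $\pi^j$ are uniform permutations of $[n]$, the $U_i^j$ are uniform on $(0,1)$, and all of these are independent. Each $Z_i$ has law $\lambda$. The intervals $((k-1)/n,k/n]$ are the *strata*, and products of strata are *cells*. From now on $S_n$ and $\phi_n$ refer to this sample. Integrals with no measure indicated are taken with respect to $\lambda$.

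Let $\mathcal E$ be the class of measurable $g$ with $\int e^{\theta|g|}<\infty$ for all $\theta$. A family of functions, possibly on cubes of different dimensions, is *tame* if for each $\theta$ these integrals are bounded over the family.

Let $\mathcal C_n$ be the set of measures in (1), and let $\mathcal C\subset\mathcal C_n$ consist of those whose one-dimensional marginals are uniform. Define $\Lambda$ by (1) with $\mathcal C$ in place of $\mathcal C_n$. The entropy inequality $\int g\,d\nu\le H(\nu)+\log\int e^g$ gives

$$\int g\le\Lambda(g)\le\Lambda_n(g)\le\log\int e^g,\qquad g\in\mathcal E.\tag{3}$$

For $h\in L^2$ with mean $\mu$, the *residual* is

$$h_{resid}=h-\mu-\sum_j\big(\mathbb E_\lambda[h\mid z^j]-\mu\big).$$

The series converges in $L^2$, and $h\mapsto h_{resid}$ is an orthogonal projection. We call $h$ *separable* if $h_{resid}=0$ almost everywhere.

### 2.3 Results on Permanents

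For a function $x$ on a finite set, $\langle x\rangle$ denotes its average. We write $\|x\|_p=\langle|x|^p\rangle^{1/p}$ and $\|x\|=\|x\|_2$. For a nonnegative $n\times n$ matrix $q$ with rows $q_i$, put

$$\operatorname{Per}(q):=\frac{\operatorname{per}(q)}{n!}=\mathbb E\prod_{i=1}^nq_i(\pi(i)),$$

where $\pi$ is a uniform permutation. We call $q$ *doubly normalized* if all its row and column averages equal $1$. We need the following results.

* **(P1)** Every positive matrix can be written as $q_{ik}=x_iy_kb_{ik}$, with $x_i,y_k>0$ and $b$ doubly normalized (Sinkhorn 1964).
* **(P2)** If $b$ is doubly normalized, then $\operatorname{Per}(b)\ge1$ (Egorychev 1981; Falikman 1981).
* **(P3)** $\operatorname{Per}(q)\le\prod_i\|q_i\|_2$ (Carlen et al. 2006).

## 3 The One-Permutation Case

We first study the effect of revealing one coordinate of the sample. The relevant matrices have rows of the following kind.

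**Definition 1** *A positive vector is $K$-regular if the ratio of any two of its entries is at most $K$. A positive function on $[n]^d$ is $K$-regular if it is $K$-regular in each variable when the others are fixed.*

**Lemma 1** *If $b$ is doubly normalized with entries in $[1/L,L]$, then*

$$\log\operatorname{Per}(b)\le\frac{C(L)}n\sum_i\|b_i-1\|^2.$$

**Proof.** We may assume $n\ge2$. Constants depend only on $L$. We begin by comparing minors, using a contraction argument in the spirit of Birkhoff (1957).

For $|I|=|J|=r$, let $P(I,J)$ be the unnormalized permanent of $b$ with the rows in $I$ and the columns in $J$ deleted. The empty permanent is $1$. Let $\omega_r$ be the largest change in $\log P(I,J)$ caused by replacing one element of $I$ or of $J$, with $\omega_n=0$. We claim that

$$\omega_r\le(1-L^{-4})\,\omega_{r+1}+2L^2r/n,\qquad1\le r<n.\tag{4}$$

By symmetry it is enough to replace a row. Take $|I|=r-1$, $|J|=r$ and distinct $i,i'\notin I$. With $y_l=P(I\cup\{i,i'\},J\cup\{l\})$, expansion along a row gives

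$$P(I\cup\{i\},J)=\sum_{l\notin J}b_{i'l}\,y_l,\qquad P(I\cup\{i'\},J)=\sum_{l\notin J}b_{il}\,y_l.\tag{5}$$

Hence $\omega_r\le2\log L\le L^2$, which proves (4) for $r>n/2$.

For $r\le n/2$, let

$$\eta(t)=\log\sum_{l\notin J}b_{i'l}y_l^t-\log\sum_{l\notin J}b_{il}y_l^t.$$

At $t=0$ both sums are at least $n/(2L)$, and they differ by at most $Lr$. So $|\eta(0)|\le2L^2r/n$. The derivative $\eta'(t)$ is the difference of the means of $\log y_l$ under two probability vectors whose ratio is at least $L^{-4}$. Their total variation distance is at most $1-L^{-4}$, and $\log y_l$ has oscillation at most $\omega_{r+1}$. Integrating over $[0,1]$ proves (4). Iterating (4) yields $\omega_2\le C/n$.

Now take $I=\emptyset$ and $J=\{k\}$ in (5). Write $P_{ik}=P(\{i\},\{k\})$, $y_*=\min_ly_l$ and $\Delta=b_{i'}-b_i$. We have

$$\operatorname{per}(b)=\sum_lb_{il}P_{il}\ge nL^{-2}P_{ik}\ge n(n-1)L^{-3}y_*,$$

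and $y_l-y_*\le(e^{\omega_2}-1)y_*\le Cy_*/n$. Since the entries of $\Delta$ sum to zero,

$$|P_{ik}-P_{i'k}|=\Big|-\Delta(k)y_*+\sum_{l\ne k}\Delta(l)(y_l-y_*)\Big|\le\frac{C\operatorname{per}(b)}{n^2}\big(|\Delta(k)|+\|\Delta\|\big).\tag{6}$$

Finally let $a=b-1$. For $0\le t\le1$ the matrix $b(t)=1+ta$ satisfies the hypotheses of the lemma, so (6) applies to its minors $P_{ik}(t)$. The columns of $a$ sum to zero, and therefore

$$\begin{aligned}\frac d{dt}\operatorname{per}(b(t))&=\frac1{2n}\sum_{i,i',k}(a_{ik}-a_{i'k})\big(P_{ik}(t)-P_{i'k}(t)\big)\\&\le\frac{C\operatorname{per}(b(t))}{n^2}\sum_{i,i'}\|a_i-a_{i'}\|^2=\frac{2C\operatorname{per}(b(t))}n\sum_i\|a_i\|^2.\end{aligned}$$

Divide by $\operatorname{per}(b(t))$ and integrate, using $\operatorname{per}(b(0))=n!$. $\square$

The next lemma drops the condition on the columns. Its lower bound combines scaling with (P2), as in Linial, Samorodnitsky, and Wigderson (2000), and uses the rounding of Altschuler, Weed, and Rigollet (2017).

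**Lemma 2** *Let the rows $q_i=1+a_i$ be $K$-regular with average $1$, and let $\bar a=\frac1n\sum_ia_i$. Then*

$$-K^3n\|\bar a\|^2\le\log\operatorname{Per}(q)\le\frac{C(K)}n\sum_i\|a_i\|^2.$$

**Proof.** All entries of $q$ lie in $[1/K,K]$. For positive vectors $x,y$ of average $1$, put $D(x|y)=\langle x\log(x/y)\rangle$. Then $0\le D(x|y)\le\langle(x-y)^2/y\rangle$.

Write $q_{ik}=x_iy_kb_{ik}$ as in (P1), and let $\kappa=-\sum_i\log x_i-\sum_k\log y_k$. Then $\operatorname{Per}(q)=e^{-\kappa}\operatorname{Per}(b)$. Every positive doubly normalized $c$ satisfies

$$\sum_iD(c_i|q_i)=\kappa+\sum_iD(c_i|b_i).\tag{7}$$

Taking $c=b$ shows that $\kappa\ge0$.

For the upper bound, note that $b_{ik}b_{i'l}$ and $b_{il}b_{i'k}$ are within a factor $K^2$ of each other. Averaging over $i'$ and $l$ gives $K^{-2}\le b_{ik}\le K^2$. By (7) with $c\equiv1$,

$$\frac1{2K^4}\sum_i\|b_i-1\|^2\le\sum_i\langle b_i-1-\log b_i\rangle\le\sum_iD(1|q_i)\le K\sum_i\|a_i\|^2.$$

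The upper bound now follows from Lemma 1.

For the lower bound we may assume $\bar a\ne0$, by (P2). Let $\bar a^\pm$ be the positive and negative parts of $\bar a$, which have equal averages. Put

$$e_i=\Big\langle\frac{q_i\,\bar a^+}{1+\bar a^+}\Big\rangle,\qquad c_i=\frac{q_i}{1+\bar a^+}+\frac{e_i\,\bar a^-}{\langle\bar a^+\rangle}.$$

Since $\frac1n\sum_ie_i=\langle\bar a^+\rangle$, the matrix $c$ is doubly normalized. Since $e_i\le K\langle\bar a^+\rangle$, we have $|c_{ik}-q_{ik}|\le K|\bar a(k)|$. Thus (7) gives $\kappa\le K^3n\|\bar a\|^2$, and (P2) completes the proof. $\square$

The main result of this section allows one row to be unrestricted. This freedom will be needed for a truncation in Lemma 7.

**Proposition 1** *For each $K$ there is $\alpha=\alpha(K)\ge1$ with the following property. Let $n\ge2\alpha$ and $1/p=1-\alpha/n$. If $q_1\ge0$ and $q_2,\dots,q_n$ are $K$-regular, then*

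$$\operatorname{Per}(q)\le\|q_1\|_2\prod_{i\ge2}\|q_i\|_p.$$

**Proof.** Suppose first that all rows are $K$-regular, and normalize them to have average $1$. By Jensen's inequality,

$$\log\|q_i\|_p\ge\Big(1-\frac1p\Big)\langle q_i\log q_i\rangle\ge\frac{\alpha}{2Kn}\|q_i-1\|^2.$$

If $\alpha$ is large enough in terms of $K$, Lemma 2 gives $\operatorname{Per}(q)\le\prod_i\|q_i\|_p$.

In general, let $\psi(k)=\mathbb E[\prod_{i\ge2}q_i(\pi(i))\mid\pi(1)=k]$. Exchanging the value $\pi(1)$ with another value of $\pi$ alters exactly one factor, so $\psi$ is $K$-regular. The first case and $p\le2$ give

$$\|\psi\|_2^2=\operatorname{Per}(\psi,q_2,\dots,q_n)\le\|\psi\|_2\prod_{i\ge2}\|q_i\|_p.$$

It remains to note that $\operatorname{Per}(q)=\langle q_1\psi\rangle\le\|q_1\|_2\|\psi\|_2$. $\square$

## 4 The Multi-Dimensional Case

For finite $d$, let $X_i=(\pi^1(i),\dots,\pi^d(i))\in[n]^d$ be the cell of $Z_i$, and let $\mathcal G_j=\sigma(\pi^1,\dots,\pi^j)$. For a function $F$ on $[n]^d$, let $A_jF$ be its average over the coordinates after the $j$th.

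**Lemma 3** *Let $d<\infty$, $\alpha=\alpha(K)$ and $n\ge2\alpha$. Let $F$ be $K$-regular, let $\tilde F\ge0$, and let $\tau\le d$ be a $(\mathcal G_j)$-stopping time. For every $i_0\in[n]$,*

$$\mathbb E\Big[A_\tau\tilde F(X_{i_0})\prod_{i\ne i_0}A_\tau F(X_i)\Big]\le\|\tilde F\|_2\,\|F\|_1^{n-1}\Big(\frac{\|F\|_2}{\|F\|_1}\Big)^{2\alpha}.$$

**Proof.** With $p$ as in Proposition 1, put

$$N_j=(A_j\tilde F^2)^{1/2}(X_{i_0})\prod_{i\ne i_0}(A_jF^p)^{1/p}(X_i).$$

Given $\mathcal G_{j-1}$, the $i$th factor is a fixed vector evaluated at $\pi^j(i)$, and this vector is $K$-regular for $i\ne i_0$. Its $p$-norm (its $2$-norm if $i=i_0$) is the $i$th factor of $N_{j-1}$. By Proposition 1, $(N_j)$ is a supermartingale.

Jensen's inequality and optional stopping bound the expectation in the lemma by $N_0=\|\tilde F\|_2\|F\|_p^{n-1}$. Finally, $\|F\|_p\le\|F\|_1(\|F\|_2/\|F\|_1)^{2\alpha/n}$ by Hölder's inequality. $\square$

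The same argument with (P3) in place of Proposition 1 gives $\mathbb E\prod_iF(X_i)\le\|F\|_2^n$ for all $n$ and all $F\ge0$. Take for $F$ the cell averages of $e^g$. Together with Jensen's inequality, this yields

$$\int g\le\phi_n(g)\le\frac12\log\int e^{2g},\qquad g\in\mathcal E.\tag{8}$$

The upper bound extends to $d=\infty$: apply it to $\mathbb E_\lambda[g\mid z^1,\dots,z^r]$, and use Jensen's inequality and Fatou's lemma as $r\to\infty$. By (3), both bounds in (8) also hold for $\Lambda_n$ and $\Lambda$.

**Lemma 4** *Let $d\le\infty$ and $f,g\in\mathcal E$.*

(a) *If $\Psi$ is one of $\phi_n,\Lambda_n,\Lambda$ and $0<s\le1$, then*

$$|\Psi(g+f)-\Psi(g)|\le s\Big[\log\int e^{4(|g|+|f|)}+\log\int e^{4|f|/s}\Big].$$

*In particular, if $f$ and $g$ range over tame families, the left side tends to zero as $f\to0$ in measure, uniformly in $g$, $n$ and $d$.*

(b) *If $|f|\le M$, then $\Lambda_n(g+f)+\Lambda_n(g-f)-2\Lambda_n(g)\le M^2$.*

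**Proof.** (a) Each $\Psi$ is convex, so $\Psi(g+f)-\Psi(g)\le s[\Psi(g+f/s)-\Psi(g)]$. By (8) and the Cauchy–Schwarz inequality, the bracket is at most $\frac12\log\int e^{4|g|}+\frac14\log\int e^{4|f|/s}$. For the opposite inequality, replace $(g,f)$ by $(g+f,-f)$.

For the last assertion, uniform integrability gives $\int e^{4|f|/s}\to1$ for fixed $s$. Then let $s\to0$.

(b) Take $\nu_\pm\in\mathcal C_n$ with midpoint $\nu$, and let $x$ be the $L^1$ distance between their densities. Pinsker's inequality gives

$$H(\nu_+)+H(\nu_-)-2H(\nu)=H(\nu_+|\nu)+H(\nu_-|\nu)\ge x^2/4.$$

Hence

$$\sum_\pm\Big[\int(g\pm f)\,d\nu_\pm-H(\nu_\pm)\Big]\le2\Lambda_n(g)+Mx-\frac{x^2}4\le2\Lambda_n(g)+M^2.\qquad\square$$

### 4.1 Case 1: The Bounded Function Case

In Lemmas 5–7 we assume that $d<\infty$ and $|h|\le B$, and we put $K=e^{2B}$. The letter $C$ denotes constants that depend only on $B$. We start with the standard scaling reduction; compare Barvinok and Samorodnitsky (2011, Section 3).

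**Lemma 5** *There is a probability density $\rho$ on $[n]^d$, relative to the uniform measure, which has uniform one-dimensional marginals and satisfies*

$$e^{n(\phi_n(h)-\Lambda_n(h))}=\mathbb E\prod_{i=1}^n\rho(X_i).\tag{9}$$

*It has the form $\rho(x)=w(x)\prod_jm_j(x^j)$, where the $m_j$ are positive vectors of average $1$ and $0<\max w\le K\min w$.*

**Proof.** Consider the finite-dimensional space of functions $f(z)=\sum_jf_j(\lceil nz^j\rceil)$ with $\langle f_j\rangle=0$. Every nonzero $f$ in this space is negative on some cell. Hence $\log\int e^{h-f}$ is coercive and attains a minimum $\Lambda_*$ at some $f$.

The first-order conditions say that the measure $\nu_*$ with density $e^{h-f-\Lambda_*}$ belongs to $\mathcal C_n$. Every $\nu\in\mathcal C_n$ has $\int f\,d\nu=0$, so $\int h\,d\nu-H(\nu)=\Lambda_*-H(\nu|\nu_*)$. Thus $\Lambda_*=\Lambda_n(h)$.

Let $\rho$ consist of the cell averages of the density of $\nu_*$. We have $S_n(f)=0$, and given the permutations the $Z_i$ are independent and uniform in their cells. This proves (9). Take $m_j$ proportional to $e^{-f_j}$. Then $w$ is proportional to the cell averages of $e^h$. $\square$

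Write $\mathbb E_\rho$ for expectation under the density $\rho$, and let $\rho_j=A_j\rho$. Under $\rho$, the conditional density of the $j$th coordinate given the earlier ones is $1+a_j(x)$, where

$$a_j(x)(k)=\frac{\rho_j(x^1,\dots,x^{j-1},k)}{\rho_{j-1}(x^1,\dots,x^{j-1})}-1,\qquad k\in[n].$$

Because the marginals of $\rho$ are uniform,

$$\mathbb E_\rho\,a_j=0.\tag{10}$$

The next lemma bounds the total size $V(x)=\sum_j\|a_j(x)\|^2$ of these vectors independently of $d$.

**Lemma 6** *The function $\rho$ and the vectors $1+a_j(x)$ are $K^2$-regular. Moreover, $\mathbb E_\rho V\le C$ and $\langle\rho^2(1+V)^3\rangle\le C$.*

**Proof.** Let $\mathbb E_m$ denote expectation under the product density $\prod_jm_j$. Since $\mathbb E_mw=1$, we have $1/K\le w\le K$. Uniformity of the marginals means that $\mathbb E_m[w\mid x^j]=1/m_j(x^j)$. So $m_j$ is $K$-regular, and the regularity claims follow.

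The functions $\mathbb E_m[w\mid x^j]-1$ are projections of $w$ onto mutually orthogonal subspaces. Therefore

$$\sum_j\|m_j-1\|^2\le K\sum_j\mathbb E_m(1/m_j-1)^2\le K\,\mathbb E_mw^2\le K^2.$$

Since $\langle m_j^3\rangle=1+\langle(m_j-1)^2(m_j+2)\rangle$, it follows that $\langle\rho^3\rangle\le K^3e^{(K+2)K^2}$.

Let $w_j=\mathbb E_m[w\mid x^1,\dots,x^j]$ and $\zeta_j=\mathbb E_m[(w_j-w_{j-1})^2\mid x^1,\dots,x^{j-1}]$. From $1+a_j=m_jw_j/w_{j-1}$ we obtain

$$\|a_j\|^2\le2\|m_j-1\|^2+2K^3\zeta_j.$$

Orthogonality of martingale increments gives $\mathbb E_m[\sum_{l\ge j}\zeta_l\mid x^1,\dots,x^{j-1}]\le K^2$. As in the energy inequality (Garsia 1973), we sum repeatedly over the largest index to get

$$\mathbb E_m\Big(\sum_j\zeta_j\Big)^6\le6!\sum_{j_1\le\dots\le j_6}\mathbb E_m[\zeta_{j_1}\cdots\zeta_{j_6}]\le6!\,K^{12}.$$

As $w\le K$, this shows that $\mathbb E_\rho(1+V)^6\le C$. Finally,

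$$\langle\rho^2(1+V)^3\rangle\le\langle\rho^3\rangle^{1/2}\big(\mathbb E_\rho(1+V)^6\big)^{1/2}\le C.\qquad\square$$

Define

$$W_j=\prod_i\rho_j(X_i),\qquad\bar a_j=\frac1n\sum_ia_j(X_i).$$

Then $W_0=1$, the right side of (9) is $\mathbb EW_d$, and $\bar a_j$ is $\mathcal G_{j-1}$-measurable. Lemma 2, applied to the rows $1+a_j(X_i)$, gives

$$\mathbb E[W_j\mid\mathcal G_{j-1}]\ge W_{j-1}\exp\big(-\beta n\|\bar a_j\|^2\big),\qquad\beta:=K^6.\tag{11}$$

We must show that the losses in (11) do not accumulate. Fix integers $0\le u<v\le d$ and a level $y\ge2$, and set

$$R_j=n\sum_{u<l\le j}\|\bar a_l\|^2,\qquad\tau=\max\{j\in[u,v]:R_j\le y^2\}.$$

The sequence $R_j$ is nondecreasing and $R_{j+1}$ is $\mathcal G_j$-measurable, so $\tau$ is a stopping time.

**Lemma 7** *Let $n\ge2\alpha(e^2K^2)$, and let $\delta>0$ satisfy $\sum_{u<j\le v}\mathbb E_\rho\|a_j\|^2\le\delta$. Then*

$$\mathbb E[W_\tau;\,\tau<v]\le C\exp\Big(-\frac{y^2}{1280\,\delta}\Big)+\frac{Cy^2}{\delta^2\sqrt n}.$$

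**Proof.** For a function $g$ on $[n]^d$, write

$$g_j=\mathbb E_\rho[g\mid x^1,\dots,x^j]=\frac{A_j(\rho g)}{\rho_j},\qquad T(g)=\frac1{\sqrt n}\sum_ig_\tau(X_i).$$

*Step 1: a scalar estimate.* Suppose that $\mathbb E_\rho g=0$ and $\mathbb E_\rho g^2\le\sigma^2$, where $\sigma>0$. For $s>0$ put $t=s/\sqrt n$, and split $g=g'+g''$ with $g'=g\mathbf 1\{|g|\le1/t\}$.

The function $F=\rho e^{tg'}$ is $e^2K^2$-regular, and it satisfies $\|F\|_2\le C$ and $\|F\|_1\ge1/e$. We have $|\mathbb E_\rho g'|=|\mathbb E_\rho g''|\le t\sigma^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\|F\|_1\le1+2t^2\sigma^2$. Jensen's inequality gives $A_jF\ge\rho_je^{tg'_j}$. Hence, by Lemma 3 with $\tilde F=F$,

$$\mathbb E\big[W_\tau e^{sT(g')}\big]\le Ce^{2s^2\sigma^2}.$$

Next apply Lemma 3 with $F=\rho$ and $\tilde F=\rho|g''|\le t^2\rho|g|^3$, and sum over $i_0$. This gives

$$\mathbb E\big[W_\tau|T(g'')|\big]\le C\sqrt n\,t^2\|\rho g^3\|_2=\frac{Cs^2}{\sqrt n}\|\rho g^3\|_2.$$

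If $T(g)>y$, then $T(g')>y/2$ or $|T(g'')|\ge1$. Markov's inequality with $s=y/(8\sigma^2)$ yields

$$\mathbb E[W_\tau;\,T(g)>y]\le C\exp\Big(-\frac{y^2}{32\sigma^2}\Big)+\frac{Cy^2}{\sigma^4\sqrt n}\|\rho g^3\|_2.\tag{12}$$

*Step 2: Gaussian projection.* Let $\mathbf a(x)\in\mathbb R^{n(v-u)}$ have the entries $a_j(x)(k)/\sqrt n$, for $u<j\le v$ and $k\in[n]$. Its Euclidean norm satisfies $|\mathbf a|^2\le V$ and $\mathbb E_\rho|\mathbf a|^2\le\delta$. Put $Y=T(\mathbf a)$, taken entry by entry.

For $j\le\tau+1$, the vector $a_j$ depends only on the first $\tau$ coordinates, so the $(j,k)$ entry of $Y$ is $\bar a_j(k)$. Consequently

$$|Y|^2\ge R_{\tau+1}>y^2\qquad\text{on }\{\tau<v\}.$$

Let $\xi$ be an independent standard Gaussian vector, and put $g^\xi=\xi\cdot\mathbf a$. By (10), $\mathbb E_\rho g^\xi=0$. Averaged over $\xi$, the quantity $\mathbb E_\rho(g^\xi)^2$ is at most $\delta$. The average of $\|\rho(g^\xi)^3\|_2^2$ is at most $15\langle\rho^2V^3\rangle$, which is bounded by Lemma 6. By Markov's inequality, there is a deterministic set $\Gamma$ of Gaussian measure at least $0.95$ on which

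$$\mathbb E_\rho(g^\xi)^2\le40\delta\qquad\text{and}\qquad\|\rho(g^\xi)^3\|_2\le C.$$

A standard normal variable exceeds $1$ with probability greater than $0.15$. Thus, whenever $|Y|>y$, the event $\{\xi\in\Gamma,\ \xi\cdot Y>y\}$ has probability at least $0.1$ over $\xi$. Since $\xi\cdot Y=T(g^\xi)$, Fubini's theorem gives

$$\mathbb E[W_\tau;\,\tau<v]\le10\sup_{\xi\in\Gamma}\mathbb E[W_\tau;\,T(g^\xi)>y].$$

Now apply (12) with $\sigma^2=40\delta$. $\square$

We can now prove the main result.

**Theorem 1** *For every $B>0$ there is $C(B)<\infty$ such that, for all $n\ge1$, all $d\in\mathbb N\cup\{\infty\}$ and all measurable $h:[0,1]^d\to[-B,B]$,*

$$\big|\log\mathbb E\,e^{S_n(h)}-n\Lambda_n(h)\big|\le C(B).$$

**Proof.** Let $d<\infty$. Both $\phi_n(h)$ and $\Lambda_n(h)$ lie in $[-B,B]$, so we may assume that $n$ exceeds any threshold depending only on $B$. By (9), we must bound $\mathbb EW_d$ above and below. Lemma 3 with $F=\tilde F=\rho$ and $\tau=d$, together with Lemma 6, gives $\mathbb EW_d\le C$.

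For the lower bound, give the index $j$ the weight $\mathbb E_\rho\|a_j\|^2$. By Lemma 6 the total weight is at most some $\delta_1=\delta_1(B)>0$. Let $\delta_0=1/(2560\beta)$.

Going from left to right through $\{1,\dots,d\}$, cut off shortest intervals of weight greater than $\delta_0$ for as long as possible. Then separate the last index from each of these intervals. This partitions $\{1,\dots,d\}$ into at most $N=\lceil2\delta_1/\delta_0\rceil+1$ consecutive blocks. Each block is a singleton or has weight at most $\delta_0$, and $N$ depends only on $B$.

Consider a block $(u,v]$ and a level $y\ge2$. By (11), the process $W_je^{\beta R_j}$, $u\le j\le v$, is a submartingale. Optional stopping gives

$$\mathbb EW_u\le e^{\beta y^2}\,\mathbb EW_v+\mathbb E\big[W_\tau e^{\beta R_\tau};\,\tau<v\big].$$

If the block has weight at most $\delta_0$, we use $R_\tau\le y^2$ and Lemma 7 with $\delta=\delta_0$. The exponential in that lemma is then $e^{-2\beta y^2}$. If the block is a singleton, then $R_\tau=0$ on $\{\tau<v\}$, and we use Lemma 7 with $\delta=\delta_1$. In both cases

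$$\mathbb EW_u\le e^{\beta y^2}\,\mathbb EW_v+\varepsilon(y)+\frac{C(B,y)}{\sqrt n},\tag{13}$$

where $\varepsilon(y)=Ce^{-\beta y^2}+Ce^{-y^2/(1280\delta_1)}$ tends to zero as $y\to\infty$.

Put $c_0=1$. Recursively choose $y_k\ge2$ with $\varepsilon(y_k)\le c_k/4$, and set $c_{k+1}=\frac12c_ke^{-\beta y_k^2}$. These numbers depend only on $B$. We may therefore assume that $C(B,y_k)/\sqrt n\le c_k/4$ for all $k<N$.

By (13) with $y=y_k$, the inequality $\mathbb EW_u\ge c_k$ implies $\mathbb EW_v\ge c_{k+1}$. Starting from $W_0=1$ and passing through the blocks in order, we obtain $\mathbb EW_d\ge c_N$.

For $d=\infty$, apply the result to $h_r=\mathbb E_\lambda[h\mid z^1,\dots,z^r]$. The values $\phi_n(h_r)$ and $\Lambda_n(h_r)$ are the same in dimension $r$ as in infinite dimension. For $\Lambda_n$, this holds because projection does not increase entropy, while appending independent uniform coordinates preserves it. Let $r\to\infty$ and use Lemma 4(a). $\square$

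By (3), Theorem 1 implies $\mathbb Ee^{S_n(h)}\le e^{C(B)}(\int e^h)^n$. Thus, for bounded integrands and bounded tilting parameters, the Monte Carlo Chernoff bound remains valid under LHS up to a constant factor, without any monotonicity. The next result gives the sharper exponent that belongs to LHS, together with a lower bound.

**Corollary 1** *Let $d\le\infty$ and $|h|\le1$. The function $\ell(\theta)=\Lambda_n(\theta h)$ is differentiable. If $0\le\theta\le\Theta$ and $x=\ell'(\theta)$, then*

$$\mathbb P\Big(\frac{S_n(h)}n\ge x\Big)\le Ce^{-n\ell^*(x)},\qquad\mathbb P\Big(\Big|\frac{S_n(h)}n-x\Big|\le\frac C{\sqrt n}\Big)\ge\frac1Ce^{-n\ell^*(x)-C\theta\sqrt n},$$

*where $C$ depends only on $\Theta$.*

**Proof.** Convexity and Lemma 4(b) show that $\ell$ is differentiable and that $\ell(\theta+t)\le\ell(\theta)+tx+t^2$. Also $\ell^*(x)=\theta x-\ell(\theta)$. The first bound follows from Markov's inequality and Theorem 1.

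Let $\mathbb Q$ have density $e^{\theta S_n(h)-n\phi_n(\theta h)}$ with respect to $\mathbb P$. Taking $t=\pm n^{-1/2}$ and using Theorem 1 with $B=\Theta+1$, we get

$$\mathbb E_{\mathbb Q}\exp\big(\pm(S_n(h)-nx)/\sqrt n\big)\le e^{1+2C(B)}.$$

So $\mathbb Q(|S_n(h)-nx|\le C\sqrt n)\ge1/2$ for a suitable $C$. On this event, $d\mathbb P/d\mathbb Q\ge\exp(-n\ell^*(x)-C\theta\sqrt n-C(B))$. $\square$

### 4.2 Case 2: The Varying Dimension Case

We now allow unbounded integrands, and we let both the integrand and the dimension depend on $n$.

**Assumption 1** *The functions $h_n:[0,1]^{d_n}\to\mathbb R$, with $d_n\in\mathbb N\cup\{\infty\}$, are measurable and satisfy $\sup_n\int e^{\theta|h_n|}<\infty$ for every $\theta$.*

**Theorem 2** *Under Assumption 1, $\phi_n(\theta h_n)-\Lambda_n(\theta h_n)\to0$ for every $\theta\in\mathbb R$. The estimators $S_n(h_n)/n$ satisfy an LDP if and only if*

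$$\ell(\theta)=\lim_{n\to\infty}\Lambda_n(\theta h_n)$$

*exists for every $\theta\in\mathbb R$. In that case the rate function is $\ell^*$, and it is good.*

**Proof.** Let $h_n^M$ be $h_n$ clipped to $[-M,M]$. By Lemma 4(a), replacing $h_n$ with $h_n^M$ changes $\phi_n(\theta h_n)$ and $\Lambda_n(\theta h_n)$ by amounts that tend to zero as $M\to\infty$, uniformly in $n$. The first assertion therefore follows from Theorem 1. If an LDP holds, then (8) and Varadhan's lemma show that $\phi_n(\theta h_n)$ converges, and so does $\Lambda_n(\theta h_n)$.

Conversely, suppose that $\ell$ exists. It is convex, and it is finite by (3). By the Gärtner–Ellis theorem it suffices to prove differentiability.

Fix $\theta$ and $0<\varepsilon\le1$, and choose $M$ with $\sup_n\log\int e^{4|h_n-h_n^M|/\varepsilon}\le1$. For $0<t\le1$, Lemma 4(a) with $s=t\varepsilon$ gives

$$\big|\Lambda_n((\theta\pm t)h_n)-\Lambda_n(\theta h_n\pm th_n^M)\big|\le C_\theta\,t\varepsilon,$$

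where $C_\theta=1+\sup_n\log\int e^{4(|\theta|+1)|h_n|}$. With Lemma 4(b), this yields

$$0\le\ell(\theta+t)+\ell(\theta-t)-2\ell(\theta)\le t^2M^2+2C_\theta\,t\varepsilon.$$

Divide by $t$, let $t\to0$, and then let $\varepsilon\to0$. We conclude that the one-sided derivatives of $\ell$ at $\theta$ agree. $\square$

### 4.3 Case 3: The Fixed Function Case

When the integrand does not depend on $n$, the condition of Theorem 2 always holds.

**Theorem 3** *Let $d\le\infty$ and $h\in\mathcal E$, with mean $\mu$. Then $S_n(h)/n$ satisfies an LDP with good rate function*

$$I^{LHS}(x)=\inf\Big\{H(\nu):\nu\in\mathcal C,\ \int h\,d\nu=x\Big\}.\tag{14}$$

*This function is everywhere at least the Monte Carlo rate function. It is infinite at every $x\ne\mu$ if and only if $h$ is separable.*

**Proof.** We first show that $\Lambda_n(g)\to\Lambda(g)$ for $g\in\mathcal E$. By Lemma 4(a) we may assume that $g$ is bounded, and then that it is continuous and depends only on the first $r$ coordinates, for some finite $r$.

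Given $\nu\in\mathcal C_n$, replace its density by its conditional expectation given the strata of those $r$ coordinates. The new measure lies in $\mathcal C$ and has no larger entropy. By uniform continuity, the integral of $g$ changes by $o(1)$, uniformly in $\nu$. So $\Lambda(g)\le\Lambda_n(g)\le\Lambda(g)+o(1)$. Theorem 2 now gives the LDP with rate $\ell^*$, where $\ell(\theta)=\Lambda(\theta h)$.

Let $J$ be the right side of (14). It is convex, $J(\mu)=0$, and its conjugate is $\ell$. The densities of the measures in $\{\nu\in\mathcal C:H(\nu)\le c\}$ form a closed, convex and uniformly integrable subset of $L^1$. This set is therefore weakly compact. On it, for all $s>0$,

$$\int|h-h^M|\,d\nu\le s\Big(c+\log\int e^{|h-h^M|/s}\Big).$$

So $\nu\mapsto\int h\,d\nu$ is a uniform limit of weakly continuous maps on this set. It follows that the infimum in (14) is attained when finite, and that $J$ has compact level sets. Hence $J=J^{**}=\ell^*$. The comparison with Monte Carlo follows from (3).

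Suppose $h$ is separable. Then $h_r=\mathbb E_\lambda[h\mid z^1,\dots,z^r]$ is a finite sum of functions of one variable, each in $\mathcal E$, so $\Lambda(\theta h_r)=\theta\mu$. The family $(h_r)$ is tame by Jensen's inequality. Lemma 4(a) gives $\ell(\theta)=\theta\mu$, and $\ell^*$ is infinite away from $\mu$.

Conversely, suppose $J$ is infinite away from $\mu$. Then $\int h\,d\nu=\mu$ for all $\nu\in\mathcal C$. If $g$ is bounded and depends on finitely many coordinates, then $1+\varepsilon g_{resid}$ is the density of a member of $\mathcal C$ for small $\varepsilon>0$. Thus $0=\int hg_{resid}=\int h_{resid}\,g$ for all such $g$, and $h_{resid}=0$. $\square$

Theorem 3 covers in particular the monotone functions with finite moment generating function for which Drew and Homem-de-Mello (2012) ask whether an LDP holds. It also identifies exactly when the conclusion of their main theorem is true.

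**Corollary 2** *Let $d<\infty$, and let $h$ be integrable with mean $\mu$. Then*

$$\lim_{n\to\infty}\frac1n\log\mathbb P\big(|S_n(h)/n-\mu|>\varepsilon\big)=-\infty\quad\text{for every }\varepsilon>0$$

*if and only if $h$ belongs to $\mathcal E$ and is separable.*

**Proof.** By Theorem 3, we need only show that superexponential decay forces $h\in\mathcal E$. Let $n\ge2$. Given $Z_1$, each other point has a density bounded by $(n/(n-1))^d\le2^d$. So $\sum_{i\ge2}|h(Z_i)|\le2^{d+1}n\int|h|$ with conditional probability at least $1/2$. With $c=2^{d+1}\int|h|+|\mu|+1$, we obtain

$$\mathbb P\big(|S_n(h)/n-\mu|>1\big)\ge\tfrac12\lambda(|h|>cn).$$

The tail of $|h|$ must therefore decay faster than every exponential. $\square$

## 5 Examples

In the first two examples, $\chi(t)$ equals $-1$ for $t\le1/2$ and $1$ for $t>1/2$.

**Example 1:** $h(z)=\chi(z^1)\chi(z^2)$. This example shows that the order of the error in (2) is optimal. The density $e^{\theta h}/\cosh\theta$ has uniform marginals, so $\Lambda_n(\theta h)=\log\cosh\theta$.

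For $n=2m$, the number of points in a given quadrant is hypergeometric. Hence

$$\mathbb Ee^{\theta S_n(h)}=\binom{2m}m^{-1}\sum_k\binom mk^2e^{\theta(4k-2m)}=(\cosh\theta)^n\,4^m\binom{2m}m^{-1}\mathbb P(N_1=N_2),$$

where $N_1,N_2$ are independent binomial variables with parameters $m$ and $e^\theta/(2\cosh\theta)$. The local central limit theorem gives $\mathbb P(N_1=N_2)\sim\cosh\theta/\sqrt{\pi m}$. By Stirling's formula, along even $n$,

$$n\big(\phi_n(\theta h)-\Lambda_n(\theta h)\big)\to\log\cosh\theta.$$

The limit is nonzero for $\theta\ne0$, in agreement with the determinantal formulas cited in Section 1.

**Example 2:** $h_n=\mathbf 1\{G_n>0\}$, where $G_n(z)=d_n^{-1/2}\sum_{j\le d_n}\chi(z^j)$ and the finite dimensions $d_n$ tend to infinity at any speed. This is the payoff of a digital option on a random walk.

Let $L_n(u)=\log\int e^{\theta h_n+uG_n}$. At the minimizing $u$, the density proportional to $e^{\theta h_n+uG_n}$ gives $G_n$ mean zero. It is exchangeable and depends only on the signs $\chi(z^j)$, so its marginals are uniform. Thus $\Lambda_n(\theta h_n)\ge\min_uL_n(u)$.

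For the reverse bound, define $\tilde G_n$ by replacing $\chi$ with its stratum averages. Every $\nu\in\mathcal C_n$ gives $\tilde G_n$ mean zero, so $\Lambda_n(\theta h_n)\le\log\int e^{\theta h_n+u\tilde G_n}$. We have $\int(G_n-\tilde G_n)^2\le1/n$, and both sequences are tame by Hoeffding's inequality. The bound is therefore $L_n(u)+o(1)$ for each fixed $u$.

By the central limit theorem and uniform integrability,

$$L_n(u)\to u^2/2+\log\big(e^\theta\Phi(u)+\Phi(-u)\big),$$

where $\Phi$ is the standard normal distribution function. The functions are convex and the limit is coercive, so the minima converge as well. Theorem 2 gives an LDP with rate function

$$I(x)=\sup_{u\in\mathbb R}\Big[x\log\frac x{\Phi(u)}+(1-x)\log\frac{1-x}{\Phi(-u)}-\frac{u^2}2\Big],\qquad0\le x\le1.$$

The choice $u=0$ gives the Monte Carlo rate. At $x=1$ that rate is $\log2$, whereas $I(1)=\infty$. The advantage of LHS persists however much the dimension exceeds the sample size.

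**Example 3:** $d=1$, with $h(z)=k!$ for $e^{-(k+1)!}<z\le e^{-k!}$, $k\ge1$, and $h(z)=0$ for $z>1/e$. The moment generating function is finite for $\theta<1$, yet no LDP holds.

Since $h$ is nonnegative and nonincreasing, the strata $2,\dots,n$ contribute between $\int_{2/n}^1h$ and $\mu$ to $S_n(h)/n$. The first stratum contributes $h(U/n)/n$, with $U$ uniform on $(0,1)$. For large $k$ and $n=k!$, the estimator lies in $[\mu+\frac34,\mu+\frac32]$ with probability at least $e^{-n}$. For large $k$ and $n=k!\lfloor\sqrt k\rfloor$, it never lies in the larger open interval $(\mu+\frac12,\mu+2)$.

No rate function is compatible with both facts. So the moment hypothesis of Theorem 3 cannot be replaced by finiteness near the origin.

## 6 Conclusions

For bounded integrands, exponential moments under Latin Hypercube sampling are given by the entropy problem (1), up to a factor independent of the sample size and of the dimension. Under uniform exponential moment bounds of all orders, the same problem decides whether an LDP holds and supplies its rate function. Separable functions are exactly the fixed integrands in $\mathcal E$ for which that rate function degenerates.

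Two questions remain. The recursion in the proof of Theorem 1 produces a constant that grows very rapidly with $B$, and we do not know the correct growth. Also, Example 3 shows that integrands with only some finite exponential moments need an additional hypothesis, and we have not characterized those for which an LDP holds.
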